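# On uniform strict minima and Hölder regularity of the Pareto subdifferential

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how much growth is forced by Hölder continuity of the set of Pareto minima under linear perturbations. The mapping is $K$-convex and Lipschitz near the reference minimum, the spaces are Banach, and the cone $K$ has nonempty interior and a strictly positive functional. For $m$ objectives and exponent $\alpha\in(0,1]$, put $\beta=1-\min\{m,3\}(1-\alpha)$. If $\beta>0$, the minima are uniformly strict of order $1+1/\beta$, and this order is optimal. If $\beta<0$, they need not be strict at all. For $p$-smooth outcome spaces the number $3$ is replaced by $(2p-1)/(p-1)$, which is optimal in $\ell_p$, $1<p\le2$. For $\alpha=1$, stability is equivalent to uniform strictness of order 2 whenever the outcome space is Asplund, and this property characterizes Asplund spaces among separable spaces.

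**Keywords:** uniform strict minima, $K$-convex mappings, Pareto subdifferential, Hölder metric regularity, tilt stability, Asplund spaces

## 1. Introduction

For a scalar function $f$, growth around a minimum and stability of this minimum determine each other. Let $f_a=f-a$, where $a$ is a small linear functional, and let $x_a$ be the local minimizer of $f_a$. The uniform estimate

$$f_a(v)\ge f_a(x_a)+\kappa\|v-x_a\|^k$$

holds exactly when $x_a$ is unique and Hölder continuous in $a$ with exponent $\alpha=1/(k-1)$. For $k=2$ the latter property is the tilt stability of Poliquin and Rockafellar (1998). The equivalence was proved by Aragón Artacho and Geoffroy (2008) for convex functions and by Drusvyatskiy and Lewis (2013) for lower semicontinuous functions on $\mathbb R^n$. Zheng and Ng (2015) treated other exponents, and Zheng and Zhu (2016) general moduli in Banach spaces.

Bednarczuk and Leśniewski (2015) proposed to build such a theory for vector-valued functions. They defined uniform strict minima and, under additional domination assumptions, deduced Lipschitz continuity of these minima and metric subregularity of the Pareto subdifferential from growth. Other sufficient conditions for stability are given in Bednarczuk (2007), Chuong and Yao (2009) and Bianchi et al. (2012). Sadeghi and Mirdehghan (2018) study a multiobjective notion of tilt stability for strict locally efficient points.

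We address the converse question: what growth does stability of the Pareto set force? The scalar proofs use the fact that a continuous monotone operator is single-valued (Kenderov, 1975). This tool is unavailable here, because a stable Pareto set is usually a continuum and the multipliers can change along it.

The answer depends on the number of objectives. Let $f$ be a $K$-convex mapping with values in $Y$, Lipschitz near the reference minimum, where $K$ has nonempty interior and a strictly positive functional. We prove that Hölder stability with exponent $\alpha\le1$ implies uniform strict minimality of order

$$k=1+\frac1\beta,\qquad \beta=1-j(1-\alpha),\tag{1}$$

provided that $\beta>0$, where $j$ is as follows.

| $Y$ | $j$ | condition $\beta>0$ | order $k$ |
|---|---|---|---|
| $\mathbb R$ (known) | $1$ | $\alpha>0$ | $(\alpha+1)/\alpha$ |
| $\mathbb R^2$ | $2$ | $\alpha>1/2$ | $2\alpha/(2\alpha-1)$ |
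| $\mathbb R^m$, $m\ge3$ | $3$ | $\alpha>2/3$ | $(3\alpha-1)/(3\alpha-2)$ |
| $\ell_p$, $1<p\le2$ | $(2p-1)/(p-1)$ | $\alpha>p/(2p-1)$ | $1+1/\beta$ |

No differentiability, compactness or domination property is assumed. All the orders and thresholds are optimal. Below the threshold, a Hölder stable Pareto set can contain a segment on which $f$ is constant. In particular, the scalar relation $k=1+1/\alpha$ fails for every $\alpha<1$ as soon as there are two objectives. At $\alpha=1$ it survives for all Asplund spaces $Y$, and it fails, for a suitable cone, in every separable space that is not Asplund.

Sections 2 and 3 contain the definitions and the implication from growth to stability. Section 4 proves the converse for smooth and for Asplund outcome spaces, and Section 5 proves the stronger result for two objectives. Optimality is established in Sections 6 and 7.

## 2. Minima of $K$-convex mappings

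Let $X$ and $Y\ne\{0\}$ be real Banach spaces, and let $\mathbb B_Y$ be the open unit ball of $Y$. For $c\in Y$ and $u\in X^*$, the operator $x\mapsto u(x)c$ is denoted by $c\otimes u$. Our standing assumptions are the following.

**(H1)** $K\subset Y$ is a closed convex pointed cone with nonempty interior, and some $\lambda^+\in Y^*$ is positive on $K\setminus\{0\}$. (Such a functional always exists if $Y$ is separable.)

**(H2)** $\Omega\subset X$ is closed and convex, $f:\Omega\to Y$ is $K$-convex, $\bar x$ is a minimum of $f$, and $f$ is Lipschitz on a neighbourhood of $\bar x$ in $\Omega$.

Here $y\le_Ky'$ means $y'-y\in K$, and $K$-convexity is convexity with respect to $\le_K$. A point $x\in\Omega$ is a *minimum* of $f$ if $f(v)\le_Kf(x)$, $v\in\Omega$, implies $f(v)=f(x)$.

For $a\in\mathcal L(X,Y)$ let $f_a=f-a$, and let $S(a)$ be the set of minima of $f_a$ on $\Omega$. The *Pareto subdifferential* (Isac and Postolica, 1993) is the inverse mapping, $\partial_Pf(x)=\{a: x\in S(a)\}$.

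Fix $e$ with $e+\mathbb B_Y\subset K$, and put

$$\Lambda=\{\lambda\in Y^*:\lambda\ge0\text{ on }K,\ \lambda(e)=1\},\qquad \varphi(y)=\max_{\lambda\in\Lambda}\lambda(y).$$

Elements of $\Lambda$ have norm at most 1, so $\|e\|\ge1$. We normalize $\lambda^+$ so that $\lambda^+\in\Lambda$. The function $\varphi$ is the scalarization of Gerth and Weidner (1990). It is sublinear, $K$-monotone and 1-Lipschitz, with $\varphi(y+te)=\varphi(y)+t$ and $-K=\{\varphi\le0\}$. Hence

$$\varphi(y)\le d(y,-K)\le\|e\|\varphi(y)\quad\text{whenever }\varphi(y)\ge0.\tag{2}$$

Let $W(a)$ be the set of points which minimize $\lambda\circ f_a$ on $\Omega$ for some $\lambda\in\Lambda$, called a *multiplier*. By the separation theorem,

$$x\in W(a)\iff\varphi(f_a(v)-f_a(x))\ge0\ \text{ for all }v\in\Omega.\tag{3}$$

Thus $S(a)\subset W(a)$. Also, for any $y\in Y$, every minimizer of $\varphi(f_a(\cdot)-y)$ on $\Omega$ belongs to $W(a)$.

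Let $B$ be any closed ball centred at $\bar x$ such that $f$ is Lipschitz on $\Omega\cap B$. We use the principle of Ekeland (1974) in the following form.

**Lemma 1** *Let $F:\Omega\to\mathbb R$ be convex, and Lipschitz on $\Omega\cap B$. For $x\in\Omega\cap B$ and $\epsilon>0$ there is $x'\in\Omega\cap B$ such that $F(x')+\epsilon\|x'-x\|\le F(x)$ and, if $x'\in\operatorname{int}B$, then $x'$ minimizes $F-x^*$ on $\Omega$ for some $x^*\in X^*$ with $\|x^*\|\le\epsilon$.*

**Proof** Ekeland's principle gives a point $x'$ which satisfies the inequality and minimizes $F+\epsilon\|\cdot-x'\|$ on $\Omega\cap B$. If $x'\in\operatorname{int}B$, it minimizes this convex function on $\Omega$, and the subdifferential sum rule gives $x^*$. □

**Proposition 1** *Let $x\in\Omega\cap\operatorname{int}B$. If $(x_n,a_n)\to(x,a)$ and $x_n\in W(a_n)$, then $x\in W(a)$. Conversely, if $x\in W(a)$, there are $(x_n,a_n)\to(x,a)$ with $x_n\in S(a_n)$.*

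**Proof** The first assertion follows from (3). For the second, let $\lambda$ be a multiplier of $x$ and put $\lambda_n=(1-\frac1n)\lambda+\frac1n\lambda^+$. The point $x$ minimizes $\lambda_n\circ f_a$ on $\Omega\cap B$ up to an error $O(1/n)$. Lemma 1 with $\epsilon=n^{-1/2}$ gives $x_n\to x$ and $x_n^*\to0$ such that $x_n$ minimizes $\lambda_n\circ f_{a_n}$ on $\Omega$, where $a_n=a+e\otimes x_n^*$. Since $\lambda_n$ is positive on $K\setminus\{0\}$, we have $x_n\in S(a_n)$. □

## 3. Uniform strict minima and metric regularity

**Definition 1** *Let $0<\alpha\le1$. The mapping $\partial_Pf$ is* metrically regular of order $\alpha$ at $(\bar x,0)$ *if there are $L>0$ and open neighbourhoods $V$ of $\bar x$ and $U$ of $0$ such that*

$$d(x,S(b))\le L\|a-b\|^\alpha\quad\text{for all }a,b\in U,\ x\in S(a)\cap V.\tag{R$_\alpha$}$$

This is the usual formulation of metric regularity through the inverse mapping. For $\alpha=1$ it is the Aubin property of $S$.

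**Definition 2** *Let $k\ge2$. The minima of $f$ are* uniformly strict of order $k$ around $\bar x$ *if there are $\kappa>0$ and open neighbourhoods $V$ of $\bar x$ and $U$ of $0$ such that*

$$f_a(v)\notin f_a(x)+\kappa\|v-x\|^k\,\mathbb B_Y-K\tag{U$_k$}$$

*for all $a\in U$, $x\in S(a)\cap V$ and $v\in\Omega\cap V$, $v\neq x$.*

For fixed $a$ and $x$, this is strict minimality in the sense of Jiménez (2002). Bednarczuk and Leśniewski (2015) require it, with $k=2$, at one minimum $x_a$ for each $a$. Since we study the whole set $S(a)$, we require it at all minima near $\bar x$. By Proposition 2 below, $(\mathrm U_2)$ implies their condition.

By (2) and Proposition 1, after a change of $\kappa$ and $V$, condition $(\mathrm U_k)$ is equivalent to

$$\varphi(f_a(v)-f_a(x))\ge\kappa\|v-x\|^k\quad\text{for }a\in U,\ x\in W(a)\cap V,\ v\in\Omega\cap V.\tag{4}$$

By convexity, (4) implies $W(a)\cap V=S(a)\cap V$ for $a\in U$.

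The passage from growth to stability is a standard iteration of Lyusternik–Graves type.

**Proposition 2** *Under (H1) and (H2), condition $(\mathrm U_k)$ implies $(\mathrm R_{1/(k-1)})$.*

**Proof** Take $B\subset V$. Let $x_0\in S(a_0)$, where $x_0$ is close to $\bar x$, and let $a_0\neq b$ both be close to $0$. Suppose that $x_n\in W(a_n)$ and $\|a_n-b\|\le2^{-n}\|a_0-b\|$. Apply Lemma 1 at $x_n$ to

$$F=\varphi(f_b(\cdot)-f_b(x_n)),\qquad\epsilon=2^{-n-1}\|a_0-b\|/\|e\|.$$

By (4), the resulting point $x_{n+1}$ satisfies

$$0\ge F(x_{n+1})\ge\kappa\|x_{n+1}-x_n\|^k-\|a_n-b\|\,\|x_{n+1}-x_n\|.$$

Hence $\|x_{n+1}-x_n\|\le(2^{-n}\|a_0-b\|/\kappa)^{1/(k-1)}$. These bounds sum to $L\|a_0-b\|^{1/(k-1)}$ for a constant $L$, so all the points stay in $\operatorname{int}B$. Therefore $x_{n+1}\in W(a_{n+1})$ with $a_{n+1}=b+e\otimes x^*$, and the induction continues. The limit of $(x_n)$ lies in $W(b)\cap V=S(b)\cap V$. □

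## 4. Growth in smooth and Asplund outcome spaces

The following notation is used in this section and the next. Assume $(\mathrm R_\alpha)$. By Proposition 1, there are $R\in(0,1]$, $L\ge1$ and $M\ge\|e\|$ with two properties, where $B$ is now the closed ball of radius $R$ centred at $\bar x$. First, $f_a$ is $M$-Lipschitz on $\Omega\cap B$ whenever $\|a\|\le R$. Second:

**(P)** If $\|a\|\le R$, $x\in W(a)\cap B$, $\|u\|=1$ and $0<\delta\le R$, then $W(a+\delta e\otimes u)$ contains a point within distance $\rho:=L\delta^\alpha$ of $x$.

Put $\varepsilon=R/(100M^2)$. Fix $a_0$ with $\|a_0\|\le R/2$, a point $x_0\in W(a_0)$ with multiplier $\lambda_0$, and a point $v\in\Omega\setminus\{x_0\}$. Both points are taken within $R/4$ of $\bar x$. Write

$$g=f_{a_0},\qquad r=\|v-x_0\|,\qquad\Gamma=\varphi(g(v)-g(x_0)).$$

Choose $u\in X^*$ with $\|u\|=1$ and $u(v-x_0)=r$, and let $\ell(x)=u(v-x)$. Then

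$$\ell(x)\ge3r/4\quad\text{if }\|x-x_0\|\le\varepsilon r.$$

To prove $(\mathrm U_k)$ we must show that $\Gamma\ge\kappa r^k$, with $\kappa>0$ independent of $a_0$, $x_0$ and $v$. The next lemma turns a small value of $\Gamma$ into a convex function on $Y$ which is rough at every point of a ball.

**Lemma 2** *Let $\eta>0$ and $\Gamma\le\eta\le\varepsilon r$. There is a convex 1-Lipschitz function $\sigma:Y\to\mathbb R$ with the following property. If $\delta\in(0,R]$ and $\rho=L\delta^\alpha$ satisfy*

$$\rho\le\varepsilon r/2,\qquad32\eta\rho\le\varepsilon\delta r^2,\tag{5}$$

*then*

$$\sup_{\|z\|\le M\rho}\big[\sigma(y+z)+\sigma(y-z)-2\sigma(y)\big]\ge\frac{\delta r}2\quad\text{whenever }\|y\|\le\eta.\tag{6}$$

**Proof** Put $y_1=g(x_0)+\eta e$, so that $g(v)\le_Ky_1$. Call $(x,\lambda,\xi)\in\Omega\times\Lambda\times\mathbb R$ *admissible* if $\|x-x_0\|\le\varepsilon r$ and $x$ minimizes $\lambda\circ g-\xi u$ on $\Omega$. For such a triple let

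$$D=\lambda(y_1-g(x))-\xi\ell(x),\qquad P=D+\frac{8\eta}{\varepsilon r}\|x-x_0\|.$$

Comparing $x$ with $v$ gives $D\ge0$. The triple $(x_0,\lambda_0,0)$ is admissible and has $P=\eta$. Hence

$$\sigma(y)=\sup\{\lambda(y)-P:(x,\lambda,\xi)\text{ admissible}\}$$

is finite, convex and 1-Lipschitz, and $\sigma(y)\ge-2\eta$ for $\|y\|\le\eta$.

Fix such a $y$, and let $0<\epsilon\le\eta$. Choose an admissible triple with $\lambda(y)-P\ge\sigma(y)-\epsilon$. Then $P\le4\eta$, so $D\le4\eta$ and $\|x-x_0\|\le\varepsilon r/2$. Define $c\in Y$ by

$$y_1-g(x)-\ell(x)c=y+(D-\lambda(y))e.\tag{7}$$

Applying $\lambda$ gives $\lambda(c)=\xi$. Moreover,

$$\|c\|\le\frac{M\varepsilon r/2+7M\eta}{3r/4}\le10M\varepsilon\le R/2.$$

Thus $a=a_0+c\otimes u$ has norm at most $R$, and $x\in W(a)$ with multiplier $\lambda$.

By (P), there is $x'\in W(a+\delta e\otimes u)$ with $\|x'-x\|\le\rho$. Let $\lambda'$ be a multiplier of $x'$. The triple $(x',\lambda',\lambda'(c)+\delta)$ is admissible. Denote its value of $D$ by $D'$, and put $z=f_a(x')-f_a(x)$. Then $\|z\|\le M\rho$ and $\lambda(z)\ge0$. By (7),

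$$D'=\lambda'\big(y_1-g(x')-\ell(x')c\big)-\delta\ell(x')=\lambda'(y-z)+D-\lambda(y)-\delta\ell(x').$$

Using the new triple in the definition of $\sigma$, and then (5), we get

$$\sigma(y-z)\ge\lambda(y)-P+\frac{3\delta r}4-\frac{8\eta\rho}{\varepsilon r}\ge\sigma(y)-\epsilon+\frac{\delta r}2.$$

Using the old triple and $\lambda(z)\ge0$, we get $\sigma(y+z)\ge\sigma(y)-\epsilon$. Add the two inequalities and let $\epsilon\to0$. □

Recall that $Y$ is *Asplund* if every continuous convex function on $Y$ is Fréchet differentiable on a dense set. A separable space is Asplund exactly when its dual is separable.

**Theorem 1** *Assume (H1) and (H2), and let $Y$ be Asplund. Then $(\mathrm R_1)$ and $(\mathrm U_2)$ are equivalent.*

**Proof** One implication is Proposition 2. Assume $(\mathrm R_1)$ and put $\eta=\varepsilon r^2/(32L)$. Conditions (5) hold for all small $\delta$. If $\Gamma\le\eta$, then (6), with $\rho=L\delta$, shows that $\sigma$ is not Fréchet differentiable at any point of $\eta\mathbb B_Y$. This is impossible, so $\Gamma>\varepsilon r^2/(32L)$. □

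For $1<p\le2$, the space $Y$ is *$p$-smooth* if, for some equivalent norm and some constant $C$,

$$\|y+z\|^p+\|y-z\|^p\le2\|y\|^p+C\|z\|^p\quad\text{for all }y,z\in Y.\tag{8}$$

Finite-dimensional spaces and Hilbert spaces are 2-smooth, and $\ell_p$ is $p$-smooth.

**Theorem 2** *Assume (H1) and (H2). Let $Y$ be $p$-smooth, $j=(2p-1)/(p-1)$, $0<\alpha\le1$ and $\beta=1-j(1-\alpha)>0$. Then $(\mathrm R_\alpha)$ implies $(\mathrm U_{1+1/\beta})$.*

*In particular, if $Y$ is finite-dimensional or Hilbert and $\alpha>2/3$, then $(\mathrm R_\alpha)$ implies $(\mathrm U_k)$ with $k=(3\alpha-1)/(3\alpha-2)$.*

**Proof** Both properties are invariant under renorming, so we may assume (8). Note that $\beta/j=\alpha-p/(2p-1)<\alpha$. Put

$$\delta=c_0r^{j/\beta},\qquad\eta=\frac{\varepsilon\delta r^2}{32\rho}=\frac{\varepsilon c_0^{1-\alpha}}{32L}\,r^{1+1/\beta}.$$

If $c_0>0$ is small, independently of $r\le1$, then $\delta\le R$, $\eta\le\varepsilon r$, and (5) holds. Suppose that $\Gamma\le\eta$, and let $\sigma$ be given by Lemma 2.

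We penalize by a power of the norm, as in smooth variational principles (Borwein and Preiss, 1987). For $0<\epsilon<\eta$, let $y$ maximize $\sigma-2\eta^{1-p}\|\cdot\|^p$ up to $\epsilon$. At points of norm greater than $\eta$ this function is less than $\sigma(0)-\eta$, so $\|y\|\le\eta$. By (8),

$$\sigma(y+z)+\sigma(y-z)-2\sigma(y)\le2C\eta^{1-p}\|z\|^p+2\epsilon\quad\text{for all }z.$$

Comparing with (6) and letting $\epsilon\to0$ gives $\delta r\,\eta^{p-1}\le4CM^p\rho^p$. Substituting $\eta$, we obtain $\delta^pr^{2p-1}\le C_1\rho^{2p-1}$, and therefore

$$r\le C_2\delta^{\beta/j}=C_2c_0^{\beta/j}r.$$

The constants $C_1,C_2$ depend only on $C,p,L,M,\varepsilon$. For small $c_0$ this is a contradiction. Hence $\Gamma>\eta$. □

## 5. Growth for one and two objectives

For two objectives the multipliers form a segment, and the order of this segment gives a stronger result.

**Theorem 3** *Assume (H1) and (H2). Let $j=\dim Y\in\{1,2\}$, $0<\alpha\le1$ and $\beta=1-j(1-\alpha)>0$. Then $(\mathrm R_\alpha)$ implies $(\mathrm U_{1+1/\beta})$.*

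**Proof** Put $\delta=c_0r^{j/\beta}$. Since $\beta/j\le\alpha$, we can choose $c_0$, independently of $r$, so that $\delta\le R$ and $\rho\le\varepsilon r/2$.

If $j=1$, then (P) gives a minimizer $x'$ of $\lambda_0\circ g-\delta u$ within $\rho$ of $x_0$. Hence

$$\Gamma\ge\lambda_0(g(v)-g(x'))\ge\delta\ell(x')\ge3\delta r/4,$$

as required.

Let $j=2$, so that $\beta=2\alpha-1$. Put

$$N=\lfloor\varepsilon r/\rho\rfloor,\qquad T=N\delta,\qquad\eta=Tr/64.$$

We have $\varepsilon r\delta/(2\rho)\le T\le\varepsilon r$. Thus $\eta\ge\varepsilon c_0^{1-\alpha}r^{1+1/\beta}/(128L)$ and $Tr/\rho\ge\varepsilon c_0^{-\beta}/(2L^2)$. Decreasing $c_0$, we ensure that

$$Tr>8M\rho.\tag{9}$$

It suffices to derive a contradiction from $\Gamma\le\eta$.

*Step 1: two families of chains.* Choose $e'\in Y$ with $\|e'\|=1$ and $\lambda_0(e')=0$. A functional $\lambda\in\Lambda$ is determined by the number $\lambda(e')\in[-1,1]$. Expanding vectors in the basis $e,e'$ gives

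$$\|\lambda-\lambda_0\|\le2M|\lambda(e')|.\tag{10}$$

The point $v$ minimizes $\lambda_0\circ g$ up to $\eta$. By Lemma 1, there are $\tilde x_0$ and $x^*$ such that

$$\|\tilde x_0-v\|\le r/8,\qquad\|x^*\|\le8\eta/r=T/8,$$

and $\tilde x_0$ minimizes $\lambda_0\circ g-x^*$ on $\Omega$.

Let $|\theta|\le R/8$. Adding $\theta e'\otimes u$ to a perturbation does not change its composition with $\lambda_0$. Starting from $x_0$ and from $\tilde x_0$, repeated use of (P) therefore gives an *ascending* and a *descending chain with parameter* $\theta$:

$$x_n\in W\big(a_0+(\theta e'+n\delta e)\otimes u\big),\qquad\tilde x_n\in W\big(a_0+e\otimes x^*+(\theta e'-n\delta e)\otimes u\big),\qquad0\le n\le N.$$

All steps have length at most $\rho$, so each chain stays within $\varepsilon r$ of its initial point. All the points lie in $B$ and all the operators have norm at most $R$, which justifies each use of (P).

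Choose multipliers $\lambda_n$ and $\tilde\lambda_n$, both equal to $\lambda_0$ for $n=0$. For $\nu\in[0,T]$, let $\lambda_{(\nu)}$ be the piecewise affine interpolation with $\lambda_{(n\delta)}=\lambda_n$, and put $\tau(\nu)=\lambda_{(\nu)}(e')$. Define $\tilde\lambda_{(\nu)}$ and $\tilde\tau(\nu)$ in the same way. For $n\delta\le\nu\le(n+1)\delta$, the function

$$F_\nu=\lambda_{(\nu)}\circ g-(\theta\tau(\nu)+\nu)u$$

is a convex combination of $F_{n\delta}$ and $F_{(n+1)\delta}$. The point $x_n$ minimizes the first of these exactly and the second up to $M\rho$. Hence it minimizes $F_\nu$ on $\Omega$ up to $M\rho$. Likewise, for a descending chain with parameter $\tilde\theta$, the function

$$\tilde F_\nu=\tilde\lambda_{(\nu)}\circ g-x^*-(\tilde\theta\tilde\tau(\nu)-\nu)u$$

is minimized up to $M\rho$ by a point of that chain.

*Step 2: if $|\theta-\tilde\theta|\le T/4$, then $\tau(T)\tilde\tau(T)<0$.* Suppose not. Both functions are continuous and vanish at $0$, so one of them takes the final value of the other. Thus $\tau(\nu)=\tilde\tau(\tilde\nu)$ for some $\nu,\tilde\nu\in[0,T]$ with $\nu+\tilde\nu\ge T$. It follows that $\lambda_{(\nu)}=\tilde\lambda_{(\tilde\nu)}$.

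Let $x$ and $\tilde x$ be points of the two chains which minimize $F_\nu$ and $\tilde F_{\tilde\nu}$ up to $M\rho$. Adding $F_\nu(x)\le F_\nu(\tilde x)+M\rho$ and $\tilde F_{\tilde\nu}(\tilde x)\le\tilde F_{\tilde\nu}(x)+M\rho$, we get

$$\big((\theta-\tilde\theta)\tau(\nu)+\nu+\tilde\nu\big)\,u(\tilde x-x)\le x^*(\tilde x-x)+2M\rho.$$

Here $u(\tilde x-x)\ge2r/3$ and $\|\tilde x-x\|\le2r$. Therefore $Tr/2\le Tr/4+2M\rho$, contrary to (9).

*Step 3: if $|\theta|=R/8$, then $\theta\tau(T)<0$.* The point $x_N$ minimizes $F_T$, and $\lambda_0(g(x_0)-g(x_N))\le0$. By (10),

$$0\le F_T(v)-F_T(x_N)\le\eta+2M^2\varepsilon r\,|\tau(T)|-(\theta\tau(T)+T)\,\ell(x_N).$$

If $\theta\tau(T)\ge0$, the right-hand side is at most

$$\eta-\frac{3Tr}4+r|\tau(T)|\Big(\frac R{50}-\frac{3R}{32}\Big)<0,$$

which is impossible.

*Step 4.* Take a partition of $[-R/8,R/8]$ of mesh at most $T/4$, and fix one ascending and one descending chain for each node. Apply Step 2 to the descending chain at a node and to the ascending chains at this node and the next. It shows that $\tau(T)$ has the same sign for all the ascending chains. By Step 3, the signs at the two ends are opposite. This is the required contradiction. □

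## 6. Sharpness of the exponents

**Theorem 4** *Consider either of the following cases:*

*(i) $Y=\mathbb R^m$ with $m\ge2$, $j=\min\{m,3\}$, and $K$ is any cone satisfying (H1);*

*(ii) $Y=\ell_p$ with $1<p\le2$, $j=(2p-1)/(p-1)$, and $K$ is a suitable cone satisfying (H1).*

*Let $2<k\le\infty$ and $0<\alpha<1$ satisfy $1-j(1-\alpha)<1/(k-1)$, where $1/\infty=0$. Then there is a mapping $f$ on a neighbourhood of $\bar x=0$ in $X=Y$ which satisfies (H2) and $(\mathrm R_\alpha)$, and there are $d\ne0$ and $y_0\in\operatorname{int}K$ such that, for small $t$,*

$$f(td)=f(0)+|t|^ky_0\quad\text{if }k<\infty,\qquad f(td)=f(0)\quad\text{if }k=\infty.$$

Thus, for $\beta>0$, no order smaller than (1) is valid in general. For $\beta=0$ no finite order is valid in general. For $\beta<0$ even local uniqueness of the minimum with a given value can fail. In the remaining cases $m=1$ and $\alpha=1$, optimality is shown by $f(t)=|t|^{1+1/\alpha}e$ on $\mathbb R$.

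The proof occupies the rest of this section. The notation of Sections 4 and 5 is no longer in force.

### 6.1. A regularity criterion

Let $Z$ be a Banach space and $X=Y=Z\times\mathbb R$. Let $K$ be a closed convex cone with

$$(0,1)\in\operatorname{int}K,\qquad K\subset\{(z,y):y\ge3\|z\|\}.\tag{11}$$

Every cone in $\mathbb R^m$ satisfying (H1) has this form in suitable coordinates: write $Y=\ker\lambda^+\oplus\mathbb Re$ and rescale the first summand.

Let $h(s,t)$ be convex and Lipschitz on a closed convex neighbourhood $\Omega$ of $0$. Assume that $h$ is 1-Lipschitz in $s$ and that $h(0,\cdot)$ is minimal at $0$. Define

$$f(s,t)=(s,h(s,t)),\qquad Q_\theta(x)=\{x^*(\theta,1):x^*\in\partial h(x)\}\quad(\theta\in Z).\tag{12}$$

The mapping $f$ is $K$-convex. For $x\in\operatorname{int}\Omega$, the set $Q_\theta(x)$ is the subdifferential at $0$ of $\tau\mapsto h(x+\tau(\theta,1))$. It is a compact interval which depends upper semicontinuously on $x$.

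**Lemma 3** *Suppose that there are $c,C>0$ with the following property. For all $x$ and $\theta$ near $0$, all $q\in Q_\theta(x)$ and all small $\rho>0$, there are $x_\pm$ and $q_\pm\in Q_\theta(x_\pm)$ with*

$$\|x_\pm-x\|\le C\rho,\qquad\pm(q_\pm-q)\ge c\rho^{1/\alpha}.$$

*Then $0\in S(0)$, and $f$ satisfies $(\mathrm R_\alpha)$ at $\bar x=0$.*

**Proof** Write $f_a(x)=(T_ax,\,h(x)-a''(x))$, where $a''$ is the last component of $a$. For small $a$, the restriction of $T_a$ to $Z$ is close to the identity. Hence $\ker T_a$ is spanned by a vector $d_a=(\theta_a,1)$. Both $\theta_a$ and $q_a=a''(d_a)$ are Lipschitz in $a$ and vanish at $a=0$. We claim that, for $x\in\operatorname{int}\Omega$,

$$x\in S(a)\iff q_a\in Q_{\theta_a}(x).\tag{13}$$

A minimum $x$ of $f_a$ minimizes $h-a''$ along $x+\mathbb Rd_a$, which proves one implication. Conversely, let $x^*\in\partial h(x)$ and $x^*(d_a)=q_a$. Then $a''-x^*=\zeta\circ T_a$ for some $\zeta\in Z^*$. Since $\|x^*|_Z\|\le1$ and $a$ is small, $\|\zeta\|\le2$. The point $x$ minimizes $h-x^*=(\zeta,1)\circ f_a$, and $(\zeta,1)$ is positive on $K\setminus\{0\}$ by (11). This proves (13). In particular, $0\in S(0)$.

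Now let $x\in S(a)$ be near $0$, with $x^*$ as above. The element $q=x^*(d_b)$ of $Q_{\theta_b}(x)$ satisfies $|q-q_b|\le C'\|a-b\|$. Apply the hypothesis with $\theta=\theta_b$ and $\rho=(C'\|a-b\|/c)^\alpha$. Then $q_-\le q_b\le q_+$. The image of the segment $[x_-,x_+]$ under $Q_{\theta_b}$ is connected, so it contains $q_b$. By (13), $d(x,S(b))\le C\rho$. □

### 6.2. An auxiliary function

Fix $p\in(1,2]$, with $p=2$ in case (i), and let $p'=p/(p-1)$. Put

$$\chi_0(z)=(1+z^2)^{-p/2},\qquad\chi(z)=\int_0^z\chi_0-\frac b{1+z^2},\qquad E=z\frac d{dz},$$

where $b>0$. The functions $\chi$, $E\chi$, $E^2\chi$ and $\chi''$ are bounded, and $\chi''(0)=2b$. For $i=0,1,2$, the function $|E^i(\chi'-\chi_0)|$ is bounded by a fixed multiple of $b\chi_0$. If $k<\infty$ and $\zeta=z^2/(1+z^2)$, then

$$(k-1-E)\chi_0=(k-1+p\zeta)\chi_0,\qquad(k-1-E)^2\chi_0=\big[(k-1+p\zeta)^2-2p\zeta(1-\zeta)\big]\chi_0.$$

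Both coefficients of $\chi_0$ are bounded and at least 1. Fix $b$ so small that $\chi'$ is comparable to $\chi_0$ and, if $k<\infty$, so are $(k-1-E)\chi'$ and $(k-1-E)^2\chi'$.

Let $n$ be large, $\gamma=n/k$ and $r=r(\lambda)=|\lambda|^\gamma$. For $\lambda\in\mathbb R$ and $|t|\le t_0$, define

$$G(\lambda,t)=|\lambda|^n\big(1-\epsilon\chi(t/r)\big)-|t|^k,\qquad\psi(\lambda,t)=\epsilon|\lambda|^{n-\gamma}\chi'(t/r),$$

extended continuously to $\lambda=0$. If $k=\infty$, we take $\gamma=0$ and $r=1$, and omit the term $|t|^k$. In both cases $-G_t-\psi$ depends only on $t$.

The symbols $\lesssim$ and $\asymp$ denote inequality and equivalence up to positive constants which may depend on the fixed parameters. Choose $n$ large, then $\epsilon$ small, then $t_0$ small. We claim that, for $\lambda\ne0$,

$$G_{\lambda\lambda}\asymp|\lambda|^{n-2},\tag{14}$$

$$-G_{tt}\gtrsim(r+|t|)^{k-2}\ \text{ if }k<\infty,\qquad-G_{tt}\gtrsim|\lambda|^n\ \text{ if }k=\infty,\tag{15}$$

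$$\psi\asymp\lambda\psi_\lambda\asymp\lambda^2\psi_{\lambda\lambda}\asymp|\lambda|^n\,r^{p-1}(r+|t|)^{-p}.\tag{16}$$

To verify these, put $z=t/r$. For (14), use

$$G_{\lambda\lambda}=|\lambda|^{n-2}\big[n(n-1)-\epsilon(n-\gamma E)(n-1-\gamma E)\chi\big].$$

If $k<\infty$, then

$$-G_{tt}=r^{k-2}\big[\epsilon\chi''(z)+k(k-1)|z|^{k-2}\big].$$

The first term in brackets is positive near $z=0$, and for small $\epsilon$ the second dominates elsewhere. This gives (15). Further,

$$\lambda\psi_\lambda=\epsilon|\lambda|^{n-\gamma}\gamma(k-1-E)\chi',\qquad\lambda^2\psi_{\lambda\lambda}=\epsilon|\lambda|^{n-\gamma}\big[\gamma^2(k-1-E)^2-\gamma(k-1-E)\big]\chi',$$

which gives (16) for large $n$. If $k=\infty$, then (15) and (16) follow from $\chi''(0)>0$ and $\chi'(0)>0$. By (16), $G_{\lambda t}=-\psi_\lambda$ is bounded near the origin.

Each example below has the form

$$h(s,t)=\max_{\lambda\in Z^*}\big[\lambda(s)-\mathcal G(\lambda,t)\big],$$

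where $\mathcal G$ is differentiable, concave in $t$, and strictly convex and superlinear in $\lambda$. Such an $h$ is convex. By partial conjugation, the pairs $(\lambda,t)$ parametrize the points $(s,t)=(\mathcal G_\lambda(\lambda,t),t)$, and for $|t|<t_0$ the only subgradient of $h$ at such a point is $(\lambda,-\mathcal G_t(\lambda,t))$. Thus $Q_\theta$ consists of the single number

$$q=\lambda(\theta)-\mathcal G_t(\lambda,t).$$

In both examples (14) gives $\|s\|\asymp\|\lambda\|^{n-1}$. Moreover, $h(0,t)=-\mathcal G(0,t)$ is a positive multiple of $|t|^k$ if $k<\infty$, and is zero if $k=\infty$. So $h$ satisfies the assumptions of Section 6.1 near $0$, and $f$ has the required form along $d=(0,1)$.

It remains to check the hypothesis of Lemma 3. We must raise and lower $q$ by moving $(s,t)$ a distance $O(\rho)$, and we call the size of the change in $q$ the *gain*. One move is always available: keep $\lambda$ fixed and replace $t$ by $t\pm\rho$. We call it the *$t$-move*. It changes $s$ by $O(\rho)$. Its gain is at least a constant times $\rho$ times the right-hand side of (15), because $|t'|\ge|t|/2$ for a fixed proportion of the points $t'$ between $t$ and $t\pm\rho$.

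### 6.3. Two objectives

Take $Z=\mathbb R$ and $\mathcal G(\lambda,t)=G(\lambda,t\operatorname{sgn}\lambda)$. Up to a function of $t$,

$$q=\theta\lambda+\tilde\psi(\lambda),\qquad\tilde\psi(\lambda)=\operatorname{sgn}(\lambda)\,\psi(\lambda,t\operatorname{sgn}\lambda).$$

Put $\mu=\rho^{1/(n-1)}$ and $\nu_n=(n-2\gamma)/(n-1)$. Let $\vartheta\in(0,1/2)$ be a small constant. If $|\lambda|\ge\vartheta\mu$ or $|t|\ge r(\mu)$, the $t$-move has gain $\gtrsim\rho\mu^{n-2\gamma}=\rho^{1+\nu_n}$.

Otherwise, put $A=\mu^{n-\gamma}$, so that $A\ge\rho^{1+\nu_n}$. By (16), there are $c,C>0$, independent of $\vartheta$, such that

$$\pm\tilde\psi(\pm\mu)\ge cA,\qquad|\tilde\psi(\lambda')|\le C(\lambda'/\mu)^2A\quad\text{for }|\lambda'|\le\mu.$$

If $\theta\ge-cA/(4\mu)$, replace $\lambda$ by $\mu$. This raises $q$ by at least $(c/2-C\vartheta^2)A$. If $\theta<-cA/(4\mu)$, replace $\lambda$ by $-2\vartheta\mu$. This raises $q$ by at least $(c\vartheta/4-5C\vartheta^2)A$. For small $\vartheta$ both gains are $\gtrsim A$. By (14), $s$ changes by $O(\mu^{n-1})=O(\rho)$. The symmetric choices lower $q$.

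Hence Lemma 3 applies whenever $1/\alpha\ge1+\nu_n$. As $n\to\infty$, $\nu_n\to1-2/k$. The inequality $1/\alpha>2-2/k$ is equivalent to $2\alpha-1<1/(k-1)$. This proves Theorem 4 for $m=2$.

### 6.4. Three or more objectives, and $\ell_p$

Take $Z=Z_0\times Z_0$, where $Z_0=\mathbb R$ in case (i) and $Z_0=\ell_p$ in case (ii). For $m>3$ we add coordinates to $Z$ on which $h$ does not depend. In case (ii), $Z\times\mathbb R$ is isomorphic to $\ell_p$, and we take $K=\{(z,y):y\ge3\|z\|\}$. Put

$$\mathcal G(\lambda_1,\lambda_2,t)=G(\|\lambda_1\|,t)+G(\|\lambda_2\|,-t).$$

Up to a function of $t$,

$$q=\lambda(\theta)+\psi(\|\lambda_1\|,t)-\psi(\|\lambda_2\|,-t).$$

We show how to raise $q$ using $\lambda_1$ and $t$. The same argument with $\lambda_2$ lowers it. Define

$$\mu=\max\{\|\lambda_1\|,\rho^{1/(n-1)}\},\qquad r=r(\mu),\qquad w=r+|t|,\qquad\Delta=(\rho\mu^{p'-n})^{p-1}.$$

Then $\mu^{n-p'}\Delta^{p'-1}=\rho$. Also $\Delta\le\mu$, with equality if $\mu>\|\lambda_1\|$. We claim that a suitable change of $\lambda_1$ moves $s$ by $O(\rho)$ and raises $q$ by

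$$\gtrsim\Delta^{p'}\mu^{n-p'}r^{p-1}w^{-p}=\rho\,\Delta\,r^{p-1}w^{-p}.\tag{17}$$

Let $Z_0=\mathbb R$, so that $p=p'=2$. Consider the two points $\lambda_1\pm\Delta$. By (14), each moves $s$ by $O(\Delta\mu^{n-2})=O(\rho)$. The sum of the two changes of $q$ is a second difference of the even convex function $\psi(\cdot,t)$. The interval $[|\lambda_1|+\Delta/4,\,|\lambda_1|+\Delta/2]$ lies in $[\mu/4,2\mu]$, and on it $\psi_{\lambda\lambda}\asymp\mu^{n-2}rw^{-2}$ by (16). Hence one of the two points gives (17).

Let $Z_0=\ell_p$. Replace $\lambda_1$ by $\lambda_1+\Delta e_i$, where $e_i$ is the $i$-th unit vector of $\ell_{p'}$. As $i\to\infty$, the change of $\lambda(\theta)$ tends to $0$, and the new norm tends to

$$\mu'=(\|\lambda_1\|^{p'}+\Delta^{p'})^{1/p'}\in[\mu,2\mu],\qquad\text{where }\ \mu'-\|\lambda_1\|\asymp\Delta^{p'}\mu^{1-p'}.$$

Integrating $\psi_\lambda$ over the upper half of $[\|\lambda_1\|,\mu']$ gives (17) for large $i$. To estimate the change of $s$, write its first component as $H(\|\lambda_1\|)J(\lambda_1)$. Here $H(\xi)=\xi^{1-p'}G_\lambda(\xi,t)$, and $J$ applies the function $\xi\mapsto|\xi|^{p'-1}\operatorname{sgn}\xi$ to each coordinate. By (14), $|H(\xi)|\lesssim\xi^{n-p'}$ and $|H'(\xi)|\lesssim\xi^{n-p'-1}$. Also $\|J(\lambda_1)\|\le\mu^{p'-1}$, and the norm of the change of $J$ tends to $\Delta^{p'-1}$. For large $i$ the change of $s$ is therefore

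$$\lesssim\mu^{n-p'}\Delta^{p'-1}+\mu^{n-p'-1}\Delta^{p'}\le2\rho.$$

This proves the claim.

Suppose that $k<\infty$. If $\mu>\|\lambda_1\|$ and $|t|\le r$, then (17) is $\gtrsim\rho\mu/r\ge\rho$, since $\gamma\ge1$. In all other cases the $t$-move has gain $\gtrsim\rho w^{k-2}$. With $k_n=k(1-p'/n)\ge1$, the quantity in (17) equals

$$\rho^pr^{(p-1)(1-k_n)}w^{-p}\ge\rho^pw^{-(p-1)k_n-1}.$$

The larger of the two gains dominates the weighted geometric mean in which $w$ cancels. So one of the moves has gain $\gtrsim\rho^{1+\nu_n}$, where

$$\nu_n=\frac{(p-1)(k-2)}{(p-1)k_n+k-1}\longrightarrow\nu=\frac{(p-1)(k-2)}{pk-1}.$$

Suppose that $k=\infty$. If $\mu>\|\lambda_1\|$, then (17) is $\gtrsim\rho^{1+1/(n-1)}$. Otherwise the two gains are $\gtrsim\rho\mu^n$ and $\gtrsim\rho^p\mu^{-(n-p')(p-1)}$. For large $n$ we obtain, in either case, a gain $\gtrsim\rho^{1+\nu_n}$ with

$$\nu_n=\frac{(p-1)n}{n+(n-p')(p-1)}\longrightarrow\nu=\frac{p-1}p.$$

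For every $k\in(2,\infty]$ we have $j\nu/(1+\nu)=1-1/(k-1)$. Therefore the hypothesis of Theorem 4 is equivalent to $1/\alpha>1+\nu$, and Lemma 3 applies for large $n$. This completes the proof of Theorem 4. □

## 7. The role of the Asplund property and of convexity

The threshold $p/(2p-1)$ tends to 1 as $p\to1$. For separable spaces that are not Asplund, even $\alpha=1$ is insufficient.

We use the following theorem of Stegall (1975). *Let $Z$ be a separable Banach space with nonseparable dual, and let $\epsilon>0$. The unit sphere of $Z^*$ contains a set $\mathcal C$, weak\* homeomorphic to $\{0,1\}^{\mathbb N}$, with the following property. For each cylinder $I\subset\mathcal C$, obtained by fixing an initial block of coordinates, there is $z_I\in Z$ such that $\|z_I\|\le1+\epsilon$ and $|\omega(z_I)-\mathbf 1_I(\omega)|\le\epsilon$ for all $\omega\in\mathcal C$.*

**Theorem 5** *For a separable Banach space $Y$, the following are equivalent:*

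*(i) $Y$ is Asplund;*

*(ii) $(\mathrm R_1)$ implies $(\mathrm U_2)$ for all $X$, $K$, $f$ and $\bar x$ satisfying (H1) and (H2).*

*If (i) fails, there is an example satisfying (H1), (H2) and $(\mathrm R_1)$ in which $f$ is constant on a segment centred at $\bar x$.*

**Proof** By Theorem 1, only the example is needed. Write $Y=Z\times\mathbb R$, so that $Z^*$ is nonseparable, and take $K=\{(z,y):y\ge3\|z\|\}$. Apply Stegall's theorem with $\epsilon=1/100$, and denote the coordinates of $\omega\in\mathcal C$ by $\omega_n\in\{0,1\}$. Let $(c_n)$ be dense in $[-1,1]$. For $\|s\|\le1$ and $|t|\le1/2$, put

$$h(s,t)=\max_{\omega\in\mathcal C}\Big[\omega(s)-\sum_n(|c_n|-tc_n)\omega_n\Big].$$

The terms of the series are nonnegative, so the bracket is upper semicontinuous in $\omega$ and the maximum is attained. Comparison with the point whose coordinates all vanish shows that each maximizer satisfies $\sum_n|c_n|\omega_n\le4\|s\|$. Hence $h$ is convex and Lipschitz, it is 1-Lipschitz in $s$, and $h(0,t)=0$. Each maximizer $\omega$ at $(s,t)$ yields an element

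$$q(\omega)=\omega(\theta)+\sum_nc_n\omega_n\in Q_\theta(s,t).$$

We verify the hypothesis of Lemma 3 with $\alpha=1$. Let $q\in Q_\theta(x)$, and let $\omega$ be a maximizer at $(s,t)=x+\rho(\theta,1)$. By convexity along this line, $q(\omega)\ge q$. There are infinitely many $n$ with $\rho\le c_n\le2\rho$. Choose one so large that

- $\sum_{i\ge n}|c_i|\omega_i\le\rho/100$;
- the evaluations at $s$ and at $\theta$ oscillate by at most $\rho/100$ on the cylinder determined by $(\omega_1,\dots,\omega_{n-1})$.

Let $I$ be the cylinder determined by $(\omega_1,\dots,\omega_{n-1},1)$, and let $\omega''\in I$ have all further coordinates zero. Put $x_+=(s+5\rho z_I,t)$.

At $x_+$, the bracket for $\omega''$ is at least $h(s,t)+(4.95-3-0.01)\rho$. For points outside $I$ it is at most $h(s,t)+0.05\rho$. Thus a maximizer $\omega'$ at $x_+$ lies in $I$. Comparing it with $\omega''$ gives

$$\tfrac12\sum_{i>n}|c_i|\omega_i'\le(\omega'-\omega'')(s+5\rho z_I)\le0.11\rho.$$

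Consequently

$$q(\omega')-q\ge q(\omega')-q(\omega)\ge(1-0.01-0.01-0.22)\rho\ge\rho/2,$$

while $\|x_+-x\|=O(\rho)$. To obtain $x_-$, start from $x-\rho(\theta,1)$ and choose $c_n\in[-2\rho,-\rho]$. By Lemma 3, the mapping (12) satisfies $(\mathrm R_1)$. It vanishes on $\{0\}\times[-1/2,1/2]$. □

The scalar theorem of Drusvyatskiy and Lewis (2013) needs no convexity. The last example shows that Theorems 1–3 do need it, already for two objectives.

**Example 1** Let $X=Y=\Omega=\mathbb R^2$, $K=\{(z,y):y\ge3|z|\}$ and $f(s,t)=(s,t^2-|s|)$. For small $a$, let $\theta=\theta_a$ and $q=q_a$ be as in the proof of Lemma 3, and put $\xi=s-\theta t$. The first component of $f_a$ is $\xi$ times a number close to 1. For fixed $\xi$, the least value of the second component is

$$\min_\pm\big[\mp\xi-(q\pm\theta)^2/4\big]-a''(1,0)\,\xi.$$

As a function of the first component, this has Lipschitz constant less than 3. Hence $S(a)$ consists of all the points at which these least values are attained. They form the two half-lines

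$$t=(q\pm\theta)/2,\qquad\pm(\xi+\theta q/2)\ge0,$$

so $(\mathrm R_1)$ holds at $\bar x=0$. For $\theta\ne0$, the endpoints of these half-lines are distinct minima with the same value of $f_a$, and they tend to $0$ as $a\to0$. Therefore $(\mathrm U_k)$ fails for every $k$.

## References

ARAGÓN ARTACHO F. J., GEOFFROY M. H. (2008) Characterization of metric regularity of subdifferentials. *Journal of Convex Analysis*, **15**, 365–380.

BEDNARCZUK E. M. (2007) Stability analysis for parametric vector optimization problems. *Dissertationes Mathematicae*, **442**.

BEDNARCZUK E. M., LEŚNIEWSKI K. (2015) On uniform strict minima for vector-valued functions. *Control and Cybernetics*, **44**, 2.

BIANCHI M., MIGLIERINA E., MOLHO E., PINI R. (2012) Some results on condition numbers in convex multiobjective optimization. arXiv:1201.5795.

BORWEIN J. M., PREISS D. (1987) A smooth variational principle with applications to subdifferentiability and to differentiability of convex functions. *Transactions of the American Mathematical Society*, **303**, 517–527.

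CHUONG T. D., YAO J.-C. (2009) Sufficient conditions for pseudo-Lipschitz property in convex semi-infinite vector optimization problems. *Nonlinear Analysis*, **71**, 6312–6322.

DRUSVYATSKIY D., LEWIS A. S. (2013) Tilt stability, uniform quadratic growth, and strong metric regularity of the subdifferential. *SIAM Journal on Optimization*, **23**, 256–267.

EKELAND I. (1974) On the variational principle. *Journal of Mathematical Analysis and Applications*, **47**, 324–353.

GERTH C., WEIDNER P. (1990) Nonconvex separation theorems and some applications in vector optimization. *Journal of Optimization Theory and Applications*, **67**, 297–320.

ISAC G., POSTOLICA V. (1993) *The Best Approximation and Optimization in Locally Convex Spaces*. Peter Lang, Frankfurt.

JIMÉNEZ B. (2002) Strict efficiency in vector optimization. *Journal of Mathematical Analysis and Applications*, **265**, 264–284.

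KENDEROV P. (1975) Semi-continuity of set-valued monotone mappings. *Fundamenta Mathematicae*, **88**, 61–69.

POLIQUIN R. A., ROCKAFELLAR R. T. (1998) Tilt stability of a local minimum. *SIAM Journal on Optimization*, **8**, 287–299.

SADEGHI S., MIRDEHGHAN S. M. (2018) Stability of local efficiency in multiobjective optimization. *Journal of Optimization Theory and Applications*, doi:10.1007/s10957-018-1312-7.

STEGALL C. (1975) The Radon–Nikodym property in conjugate Banach spaces. *Transactions of the American Mathematical Society*, **206**, 213–223.

ZHENG X. Y., NG K. F. (2015) Hölder stable minimizers, tilt stability, and Hölder metric regularity of subdifferentials. *SIAM Journal on Optimization*, **25**, 416–438.

ZHENG X. Y., ZHU J. (2016) Stable well-posedness and tilt stability with respect to admissible functions. arXiv:1603.03163.
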